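# The optimal order of integral methods at an isolated maximizer of analytic type

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic methods that compute the maximum of a function on a box in $\mathbb R^n$ using only the measure of upper level sets and the first $d-1\ge1$ moments of the function on them. For $C^\infty$ functions whose unique interior maximizer has a given analytic singularity type, we determine the optimal order of convergence per evaluated level. It is the root $\rho>1$ of $\sum_{j\ge1}(\lambda_{dj-1}-\lambda_0)\rho^{-j}=1$, where the $\lambda_i$ are volume exponents of the singularity. For $d=2$ and smooth functions with a strict maximizer of order $p$, it equals $1+(1+\sqrt{1+4p})/p$ in every dimension. No such method converges superlinearly for all Lipschitzian functions. These bounds give the least cost of matching the primal-dual method of Hichert, Hoffmann, Phú and Reinhardt.

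**Keywords:** global optimization, integral method, volume function, order of convergence, lower bound.

**Mathematics Subject Classification:** 90C26, 65H05, 65Y20, 41A60.

## 1 Introduction and historical remarks

Consider a compact box $D\subset\mathbb R^n$ with $0\in\operatorname{int}D$ and a bounded measurable function $f:D\to\mathbb R$. We write $\mu$ for Lebesgue measure, $[f\ge\alpha]$ for an upper level set, $\alpha^*=\operatorname{ess\,sup}f$, and
$$I_j(\alpha)=\frac1{j!}\int_{[f\ge\alpha]}(f-\alpha)^j\,d\mu,\qquad m=I_0,\qquad F=I_1 .$$
Then $I_j(\alpha)=\int_\alpha^\infty I_{j-1}$.

The mean value method of Chew and Zheng [4] is Newton's method for the smallest zero $\alpha^*$ of the volume function $F$ [12]. This zero is usually multiple, and convergence is then linear. Accelerations were proposed in [6, 12]. Hichert, Hoffmann, Phú and Reinhardt [7] applied Newton's method to the Fenchel conjugate of $F$, under the hypothesis

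**(H)** $f$ is Lipschitzian, $\alpha^*<0$, and $\mu[f=\alpha]=0$ for all $\alpha$.

Their primal-dual method (**PDM**) has order at least $1+1/n$, and at least $1+p/n$ at a strict maximizer of order $p$ [7, Theorem 14, Remark 6].

Each iteration of **PDM** solves an equation $m(\alpha)=u$ exactly. If this operation is free, nothing limits further acceleration. Indeed, (H) implies $m(\alpha)\ge c(\alpha^*-\alpha)^n$ near $\alpha^*$ [7, Lemma 15], so one solution with small $u$ gives any accuracy. We therefore count the levels at which integrals are evaluated. One evaluation returns $I_0,\dots,I_{d-1}$, where $d\ge2$ is fixed. The mean value method has $d=2$, and adding the variance gives $d=3$. We prove the following.

1. Let $g$ be an analytic germ with a strict minimum and with exponents $\lambda_0\le\lambda_1\le\cdots$ (Section 2). On the smooth functions of type $g$, the optimal order per evaluation is the root $\rho_d(g)>1$ of
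$$\sum_{j=1}^\infty(\lambda_{dj-1}-\lambda_0)\,\rho^{-j}=1.\tag{1}$$
2. On the smooth functions with a strict maximizer of even order $p$, the optimal order is
$$\rho_{d,p}=1+\frac{d-1+\sqrt{(d-1)^2+2dp}}{p}.\tag{2}$$
A single method attains it for all $n$ and $p$.
3. Under (H) alone, every method converges at best linearly on some function, even one with a strict maximizer of prescribed order.

The lower bounds allow unlimited memory and arbitrary computations. They concern deterministic methods that see $f$ only through the integrals $I_j$. Point evaluations and branching are not covered.

The closest earlier result is due to Brent, Winograd and Wolfe [2]. For a *simple* zero of a smooth function, with $d$ derivative values (orders $0,\dots,d-1$) per step, the optimal order with memory is $d+1$. This agrees with (2) for $p=2$. Colbrook's proof of the Kung–Traub conjecture [5] treats simple zeros without memory, and Sikorski and Trojan [13] showed that bisection is asymptotically nearly optimal when zeros may have infinite multiplicity. We take from this tradition the idea of perturbing a function while preserving all past answers. Extrapolation by determinants is also classical [3], and Puiseux expansions are used for superlinear path following in [9]. We know of no earlier determination of the optimal order at singular zeros of the kind that volume functions have, with fractional powers and logarithms.

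Section 2 defines the methods and the exponents. Section 3 estimates a determinant that governs both bounds. The optimal method is given in Section 4 and the lower bounds in Section 5. Section 6 derives (2) and returns to **PDM**.

## 2 Integral methods and the exponents of a maximizer

### 2.1 Methods and function classes

**Definition 1.** An **integral method** starts at a level $\alpha_1$. After receiving the exact values $I_j(\alpha_i)$ for $j<d$ and $i\le k$, it produces an approximation $a_k$ and a new level $\alpha_{k+1}$. Both are arbitrary functions of these data. Its **order** on $f$ is
$$\liminf_{k\to\infty}\Big(\log^+\frac1{|a_k-\alpha^*|}\Big)^{1/k}.$$

Let $g$ be real analytic near $0\in\mathbb R^n$, with $g(0)=0<g(x)$ for $x\neq0$.

**Definition 2.** A function $f\in C^\infty(D)$ has **type $g$** if it has a unique global maximizer $x^*\in\operatorname{int}D$, and $\alpha^*-f\circ\Psi$ has the same Taylor series at $0$ as $g$ for some smooth local diffeomorphism $\Psi$ with $\Psi(0)=x^*$. It has **analytic type** if this holds for some $g$.

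Every analytic function with a unique interior maximizer has analytic type.

It is convenient to extend $g$ to $\mathbb R^n$. By analyticity, $0$ is an isolated critical point of $g$. Let $\zeta$ be a radially nonincreasing smooth cutoff with small support, equal to $1$ near $0$. Replace $g$ by $\zeta g+\theta(1-\zeta)|x|^2$ with $\theta>0$. The critical sets in $[\zeta<1]$ are disjoint for different $\theta$, so we can choose $\theta$ with $\nabla g\ne0$ almost everywhere. All sets $[g=s]$ are then null. Fix $\delta_0\in(0,1/2)$ such that $[g\le2\delta_0]$ lies in the interiors of $D$ and of $[\zeta=1]$.

### 2.2 Definition and properties of the exponents

For $\phi\in C^\infty(\mathbb R^n)$ put $v^\phi(\delta)=\int_{[g\le\delta]}\phi\,d\mu$. This function is smooth on $(0,2\delta_0]$, with derivative $\int_{[g=\delta]}\phi/|\nabla g|$.

**Proposition 1** (Jeanquartier [8]; see [1, Chapters 6 and 7])**.** *There is an integer $N=N(g)$ such that every $v^\phi$ has an asymptotic expansion*
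$$\sum_{\lambda\in\{1/N,\,2/N,\dots\}}\ \sum_{j=0}^{n-1}c_{\lambda j}\,\delta^\lambda|\log\delta|^j\qquad(\delta\downarrow0),\tag{3}$$
*which may be differentiated termwise any number of times.*

The **leading pair** of a nonzero expansion is the pair $(\lambda,j)$ of its largest nonzero term.

**Definition 3.** A **scale** is a finite or infinite sequence of smooth functions $v_0,v_1,\dots$ with nonzero, termwise differentiable expansions of the form (3), such that $v_{i+1}=o(v_i)$. If $(\lambda_i,j_i)$ are the leading pairs, its **exponents** are the $\lambda_i$ and its **weights** are
$$w_j=\lambda_{dj-1}-\lambda_{d(j-1)-1}\quad(j\ge1),\qquad\lambda_{-1}:=\lambda_0-1 .$$
To obtain the **scale of $g$**, list all leading pairs of functions $v^\phi$ in order of decreasing size, and choose one function $v_i=v^{\phi_i}$ for each pair.

**Proposition 2.** *The scale of $g$ has the following properties.*

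1. *It is infinite, we may take $\phi_0=1$, and $\lambda_0+i\ge\lambda_i\to\infty$.*
2. *Equation (1) has exactly one root $\rho=\rho_d(g)>1$. It satisfies $\rho\le d+1$ and*
$$\sum_{j\ge1}w_j\rho^{-j}=1.\tag{4}$$
3. *If $f$ has type $g$, there are numbers $c_0\ne0,c_1,\dots$ such that for every $q\ge2$*
$$m(\alpha^*-\delta)=\sum_{i=0}^{q-2}c_iv_i(\delta)+O(|v_{q-1}(\delta)|).\tag{5}$$

**Proof.** 1. We have $v^\phi(\delta)=(\phi(0)+o(1))\,\mu[g\le\delta]$, so $\phi=1$ gives the first pair. Since $(v^{g\phi})'=\delta\,(v^\phi)'$, the pair $(\lambda+1,j)$ occurs whenever $(\lambda,j)$ does. By (3), only finitely many pairs have $\lambda$ below a given bound.

2. By part 1, the left side $S(\rho)$ of (1) is continuous on $(1,\infty)$ and decreases strictly from $\infty$ to $0$. Also $S(d+1)\le\sum_j(dj-1)(d+1)^{-j}=1$. Summation by parts gives $\sum_jw_j\rho^{-j}-1=(1-1/\rho)(S(\rho)-1)$.

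3. Łojasiewicz's inequality $g(x)\ge|x|^C$ near $0$ gives $\alpha^*-f\circ\Psi=g+O(g^K)$ for every $K$. Let $\phi=|\det\Psi'|$ near $0$. Then $m(\alpha^*-\delta)$ lies between the values $v^\phi(\delta\mp C_K\delta^K)$, so it has the same expansion as $v^\phi$. If $v^\psi=O(|v_i|)$, then $v^{\psi-c_i\phi_i}=o(v_i)$ for a suitable $c_i$. The leading pair of this difference, if there is one, is on the list. Hence the difference is $O(|v_{i+1}|)$. Induction gives (5) with $c_0=\phi(0)$. ∎

For any scale, let $V_i$ be the $(d-1)$-fold integral of $v_i$ from $0$. Put
$$\gamma_i=\lambda_i+d-1\quad(i\ge-1),\qquad G_c=\sum_ic_iV_i$$
for finite vectors $c$. All $\gamma_i$ are positive because $d\ge2$.

## 3 Properties of the interpolation determinant

We regard functions of $\delta$ also as functions of $t=\log(1/\delta)$. Take nodes $0<\delta_1<\dots<\delta_l<1$, and put $t_j=\log(1/\delta_j)$ and $q=dl$. Let $s_1\ge\dots\ge s_q$ list each $t_j$ exactly $d$ times. Then
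$$\sum_{r=1}^q(\gamma_{r-1}-\gamma_{r-2})s_r=\sum_{j=1}^lw_jt_j.\tag{6}$$
Using divided differences with respect to $t$, define
$$\Delta(u_1,\dots,u_q)=\det\big(u_i[s_1,\dots,s_r]\big)_{r,i=1}^q .$$
The column of $u$ is an invertible linear image of its **data** $u^{(\nu)}(\delta_j)$, $\nu<d$, $j\le l$.

For $\beta\ge0$, we say that $u$ has **size** $(A,\beta)$ if $|u[s_1,\dots,s_r]|\le Ae^{-\beta s_r}$ for all $r$. By the mean value theorem, this holds if $|\partial_t^\nu u|\le Ae^{-\beta t}$ on $[t_l,t_1]$ for $\nu<q$. If all gaps $t_j-t_{j+1}$ are at least $1$, the divided differences are bounded combinations of the values $\partial_t^\nu u(t_j)$, $\nu<d$. It then suffices, up to a constant factor in $A$, to bound these values.

**Definition 4.** A function $u$ is **regular** with pair $(\beta,j)$ if $u=e^{-\beta t}(Q(t)+\xi(t))$ for large $t$. Here $Q\ne0$ is a rational function of degree $j\in\mathbb Z$, and for some $\kappa>0$ the function $\xi$ and all its derivatives are $O(e^{-\kappa t})$.

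The function $V_i$ is regular with pair $(\gamma_i,j_i)$. If $c_0\neq0$, then $G_c'=dG_c/d\delta$ is regular with pair $(\gamma_{-1},j_0)$.

**Lemma 3.** *Let $0\le\beta_1\le\dots\le\beta_q$.*

1. *If $u_i$ has size $(A_i,\beta_i)$, then $|\Delta|\le q!\,A_1\cdots A_q\exp(-\sum_r\beta_rs_r)$.*
2. *If the $u_i$ are regular with distinct pairs $(\beta_i,j_i)$, there is $C\ge2$ such that*
$$|\Delta|\ge T^{-C}\exp\Big(-\sum_r\beta_rs_r\Big)\qquad\text{whenever }C\le s_q\le s_1\le T .$$

Part 2 allows the nodes to cluster, as they may under an arbitrary method.

**Proof.** For part 1, expand the determinant. By the rearrangement inequality, $\sum_r\beta_{\pi(r)}s_r$ is smallest for the identity permutation.

For part 2, by continuity it suffices to treat arbitrary distinct points $s_1>\dots>s_q$. Then $|\Delta|=|\det(u_i(s_r))|/\Pi(s)$, where $\Pi(s)=\prod_{r<r'}(s_r-s_{r'})$. We prove by induction on $q$ that the bound holds and that $\det(u_i(s_r))$ has constant sign. The case $q=1$ is clear.

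Put $\tilde u_i=\partial_t(u_i/u_1)$ for $i\ge2$. Quotients of regular functions are regular, and their pairs subtract. Differentiation preserves a pair $(\beta,j)$ with $\beta\ne0$, and turns $(0,j)$ with $j\ne0$ into $(0,j-1)$. So the $\tilde u_i$ are regular with distinct pairs and exponents $\beta_i-\beta_1$. Dividing row $r$ by $u_1(s_r)$ and subtracting neighbouring rows gives the usual recursion for Chebyshev systems (cf. [10]):
$$\det(u_i(s_r))=\pm\prod_{r=1}^qu_1(s_r)\int_{s_r<y_r<s_{r-1}}\det\big(\tilde u_i(y_r)\big)_{r,i=2}^q\,dy .$$

The integrand has constant sign. For a lower bound we may therefore restrict the integral to
$$y_r=s_r+\theta_r(s_{r-1}-s_r),\qquad 1/(2T)\le\theta_r\le1/T .$$
There $y_r\le s_r+1$, and $y_r-y_{r'}\ge(s_{r-1}-s_{r'})/(2T)$ for $r<r'$. Up to powers of $2T$, the product $\Pi(y)$ thus dominates the factors of $\Pi(s)$ with nonadjacent indices. The volume $\prod_r\big((s_{r-1}-s_r)/(2T)\big)$ of the region supplies the other factors. The induction hypothesis yields
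$$|\det(u_i(s_r))|\ge T^{-C}\,\Pi(s)\exp\Big(-\beta_1\sum_rs_r-\sum_{r\ge2}(\beta_r-\beta_1)s_r\Big),$$
which is the claim. ∎

## 4 Acceleration by an extrapolation method (EM)

Fix a scale $v_0,\dots,v_{q-1}$ with $q=dM$, and numbers $\sigma>1>\theta>0$ with
$$\theta\sum_{j=1}^Mw_j\sigma^{-j}>1.\tag{7}$$
Suppose the levels $\alpha^{(1)}>\dots>\alpha^{(M)}$ have been evaluated. For a trial value $b>\alpha^{(1)}$, use the nodes $\delta_j=b-\alpha^{(j)}$ and put
$$\Phi(b)=\Delta\big(I_{d-1}(b-\cdot),V_0,\dots,V_{q-2}\big).$$
The data of the first column are the known numbers $I_{d-1-\nu}(\alpha^{(j)})$. Thus $\Phi$ is continuous and requires no further evaluations.

**Lemma 4.** *Let $f$ satisfy (5) with $c_0\ne0$, and let $T$ be sufficiently large. Assume that $|a-\alpha^*|\le e^{-T}$ and that each $\alpha^*-\alpha^{(j)}$ is within a factor $2$ of $\exp(-\theta\sigma^{1-j}T)$. Then $\Phi$ has a zero in $[a-2e^{-T},a+2e^{-T}]$, and every such zero is within $e^{-\sigma T}$ of $\alpha^*$.*

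**Proof.** For $b$ in this interval put $\eta=\alpha^*-b$. Then $|\eta|\le3e^{-T}$ and $t_j=\theta\sigma^{1-j}T+O(1)$, so the gaps between the $t_j$ exceed $1$. Integration of (5) and Taylor's formula give
$$I_{d-1}(b-\delta)=G_c(\delta)+\eta G_c'(\delta)+Y(\delta)+R(\delta).$$
The Taylor remainder $Y$ has size $(T^C\eta^2/\delta_1,\gamma_{-1})$. The remainder $R$ from (5) has size $(T^C,\gamma_{q-1})$. The term $G_c$ contributes nothing to $\Phi$.

Let $\Delta_0(b)=\Delta(G_c',V_0,\dots,V_{q-2})$. By Lemma 3.2, $|\Delta_0|\ge T^{-C}\exp(-\sum_r\gamma_{r-2}s_r)$. Lemma 3.1, (6) and (7) now give, with a larger $C$,
$$\Big|\frac{\Phi(b)}{\Delta_0(b)}-\eta\Big|\le T^C\Big(\frac{\eta^2}{\delta_1}+e^{-\sum_jw_jt_j}\Big)\le\frac{|\eta|+e^{-\sigma T}}2 .$$
At the two endpoints, $\eta$ has opposite signs and modulus at least $e^{-T}$. Since $\Delta_0$ is continuous and never zero, $\Phi$ changes sign. At a zero, the inequality gives $|\eta|\le e^{-\sigma T}$. ∎

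A **block** $B$ consists of such a scale, rational numbers $\sigma,\theta$ satisfying (7), and an integer $K$ with $\sigma^K\ge2$. Bisection is available because $m(\alpha)>0$ implies $\alpha\le\alpha^*$, while $m(\alpha)=0$ implies $\alpha\ge\alpha^*$.

**Algorithm 1.** (**One block**)

*Input:* An interval $[a-e^{-T},a+e^{-T}]$ containing $\alpha^*$, with $T\ge1$.

1. Evaluate the levels $a-\exp(-\theta\sigma^{1-j}T)$ for $j=M,\dots,1$.
2. Repeat $K$ times: form $\Phi$ from the last $M$ levels, replace $a$ by its smallest zero in $[a-2e^{-T},a+2e^{-T}]$, and replace $T$ by $\sigma T$. Between repetitions, evaluate the level $a-e^{-\theta T}$.
3. If $m(a-2e^{-T})>0=m(a+2e^{-T})$, the block *succeeds* and takes the interval between these two levels. Otherwise, or if an operation was undefined, it *fails* and keeps the input interval.
4. Bisect the interval once.

A block uses at most $N_B=M+K+2$ evaluations. Put $E_B=K\log\sigma/N_B$. If $e^{-T}$ denotes the half-length of the current interval, a success raises $\log T$ by $N_BE_B$.

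The threshold for $T$ in Lemma 4 is unknown, and the right scale may be unknown too. So let $\mathcal S$ be a countable family of finite scales, and enumerate its blocks as $B_1,B_2,\dots$.

**Algorithm 2.** (**EM**)

*Initialization:* Enclose $\alpha^*$ by testing the levels $\pm2^i$, and bisect until $T\ge1$.

*Iteration:* After $k$ evaluations, call $B_i$ eligible if $i$, $N_{B_i}$ and the number of its past failures are all at most $k^{1/4}$. Run the first eligible block with the largest $E_B$. If none is eligible, bisect once.

*Output:* $a_k$ is the left endpoint of the last verified interval.

**Theorem 5.** *Algorithm 2 converges for every bounded measurable $f$, and $a_k\le\alpha^*$ after the initialization. Suppose that $f$ satisfies (5) with $c_0\neq0$ for a scale in $\mathcal S$ of length $dM$, and that $\sum_{j\le M}w_j\sigma^{-j}>1$ with $\sigma>1$. Then the order on $f$ is at least $\sigma$.*

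*In particular, if $\mathcal S$ contains the initial segments of the scale of $g$, the order is at least $\rho_d(g)$ on every function of type $g$.*

**Proof.** Each iteration raises $T$ by at least $\log2$, which gives convergence. After increasing $\sigma$ slightly, we may assume that it is rational. Choose a block $B$ with this scale and this $\sigma$. By Lemma 4 it succeeds whenever $T$ is large. It therefore fails only finitely often and is eligible from some time on. From then on, every block $B'$ that is run has $E_{B'}\ge E_B$.

Among the first $k$ evaluations, failed blocks use $O(k^{3/4})$ and an unfinished block uses at most $k^{1/4}$. Hence $\log T\ge E_B(k-o(k))$, and the order is at least $e^{E_B}$. This tends to $\sigma$ as $K\to\infty$.

For the last statement, use Proposition 2.3. By (4), every $\sigma\in(1,\rho_d(g))$ satisfies the required inequality for some $M$. ∎

## 5 Lower bounds for arbitrary integral methods

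### 5.1 Smooth functions of a given type

**Theorem 6.** *For every $g$ and every integral method there is a function $f$ of type $g$, satisfying (H), for which $a_k\ne\alpha^*$ for all $k$ and*
$$\limsup_{k\to\infty}\Big(\log^+\frac1{|a_k-\alpha^*|}\Big)^{1/k}\le\rho_d(g).$$

**Remark 1.** The method may depend on $g$. Since the bound concerns the upper limit, not even a subsequence of the approximations has a higher order per evaluation.

The next lemma shows how far the maximum can be moved without changing the data. We use the scale of $g$ and the maximum norm.

**Lemma 7.** *For every $M$ there is $C_M\ge2$ with the following property. Let $c\in\mathbb R^{dM}$, $\|c\|\le2$, $1\le l\le M$, $C_M\le t_l<\dots<t_1\le T$ and $|\eta|\le\delta_1/2$. Then some $c'\in\mathbb R^{dM}$ satisfies*
$$G_{c'}^{(\nu)}(\delta_j+\eta)=G_c^{(\nu)}(\delta_j)\quad(\nu<d,\ j\le l),\qquad\|c'-c\|\le T^{C_M}|\eta|\exp\Big(\sum_{j\le l}w_jt_j\Big).$$

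**Proof.** Use the nodes $\delta_j+\eta$, which changes each $t_j$ by at most $\log2$. We seek a combination $\sum_{i<q}x_iV_i$, $q=dl$, with the same data as $u(\delta)=G_c(\delta-\eta)-G_c(\delta)$. Between the nodes, $(\delta-\eta)/\delta\in[2/3,2]$. So $u$ has size $(T^C|\eta|,\gamma_{-1})$, uniformly in $c$.

Apply Cramer's rule. By Lemma 3.2, the denominator has modulus at least $T^{-C}\exp(-\sum_r\gamma_{r-1}s_r)$. The columns of the numerator of $x_i$ have exponents $\gamma_{-1},\dots,\gamma_{q-1}$ with $\gamma_i$ omitted. The $r$-th smallest of these is at least $\gamma_{r-2}$. By Lemma 3.1, the numerator has modulus at most $T^C|\eta|\exp(-\sum_r\gamma_{r-2}s_r)$. Now use (6) and put $c'=c+x$. ∎

**Proof of Theorem 6.** Write $\rho=\rho_d(g)$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$.

*Step 1: parameters.* Choose an integer $M_1\ge d$ so large that
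$$v_0'(\delta)>4\delta^{M_1}\ \text{ on }(0,2\delta_0],\qquad(2M+1)\rho^{-M}\le\frac1{2M+2}\ \text{ for }M\ge M_1.\tag{8}$$
Take $T_0>0$ and nondecreasing integers $M_k\to\infty$, with $M_k=M_1$ for $k\le1$. For all integers $k$ define
$$T_k=\rho(1+1/M_k)T_{k-1},\qquad\varepsilon_k=e^{-T_k}.$$
Then $T_k^{1/k}\to\rho$. For $k\ge1$ and $M=M_k$, equation (4) gives
$$\sum_{j\ge1}w_jT_{k-j}\le\frac M{M+1}T_k.\tag{9}$$
Put $\tau_k=\varepsilon_{k-M}$ and $\omega_k=5T_k^{C_M}e^{-T_k/(M+1)}$. For any prescribed constants $K_M$ we can arrange that
$$T_{k-M}\ge K_M,\qquad K_M\,\omega_k\le2^{-k}\tau_k^{2M+1}\qquad(k\ge1,\ M=M_k).\tag{10}$$
Indeed, $T_{k-M}\ge(2\rho)^{-M}T_k$, and (8) gives $\tau_k^{-2M-1}\le e^{T_k/(2M+2)}$. So (10) holds once $T_k/k$ exceeds a bound depending only on $M$. Since $T_k\ge\rho^kT_0$, it suffices to take $T_0$ large and let $M_k$ grow slowly.

Below, $K_M$ must exceed finitely many quantities that depend only on $M$ and the fixed objects $g,d,\delta_0,\phi_i,\chi$. In particular we may assume $K_M\ge C_M$ and
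$$\tau_k\to0,\qquad\tau_k\le\delta_0/8,\qquad\varepsilon_k\le\varepsilon_{k-1}/8,\qquad5\varepsilon_k\le\tau_k/8.\tag{11}$$

*Step 2: the answers.* A function $H\in C^{d-1}(\mathbb R)$ answers a level $\alpha$ by returning $(-1)^\nu H^{(\nu)}(\alpha)$ in place of $I_{d-1-\nu}(\alpha)$. We construct such functions $H_k$, numbers $b_k$ and vectors $c^k\in\mathbb R^{dM_k}$. Write
$$P_k(\alpha)=G_{c^k}(b_k-\alpha)\quad(\alpha<b_k),\qquad P_k(\alpha)=0\quad(\alpha\ge b_k).$$
Start with $b_0=-1$ and $c^0=(1,0,\dots,0)$. Let $H_0$ be the integral $I_{d-1}$ of $f_0=b_0-g$. Then $H_0=P_0$ for $\alpha\ge b_0-\delta_0$.

Given $H_{k-1}$, let it answer the first $k-1$ levels. The method produces $a_{k-1}$ and $\alpha_k$, where we put $a_0=\alpha_1$. Choose $b_k\in\{b_{k-1},b_{k-1}\pm4\varepsilon_k\}$ at distance at least $2\varepsilon_k$ from both numbers. This is possible because each of them excludes at most one candidate. By (11), all later choices satisfy
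$$|b_i-\alpha_k|\ge\varepsilon_k,\qquad|b_i-a_{k-1}|\ge\varepsilon_k\qquad(i\ge k).\tag{12}$$

Let $\delta_1<\dots<\delta_l$ be the distinct numbers $b_{k-1}-\alpha_i$, $i<k$, that lie in $(0,\tau_k]$. By (12), only indices $i\ge k-M_k$ occur, so $l\le M_k$. Among the $j$ smallest nodes, one has an index $i\le k-j$. Hence $t_j\le T_{k-j}$. Apply Lemma 7 to $c^{k-1}$, padded with zeros, with $\eta=b_k-b_{k-1}$ and $T=T_k$. Call the result $c^k$; if $l=0$, leave the vector unchanged. By (9) and (10),
$$\|c^k-c^{k-1}\|\le\omega_k\le2^{-k},$$
so $\|c^k\|\le2$ is maintained. Define
$$H_k=H_{k-1}+\chi_k\cdot(P_k-P_{k-1}),\qquad\chi_k(\alpha)=\chi\big((b_{k-1}-\alpha)/\tau_k\big).$$

This preserves the answers at $\alpha_1,\dots,\alpha_{k-1}$. An old level above $b_{k-1}$ is also above $b_k$. Near an old level below $b_{k-1}-\tau_k$, the cutoff vanishes. At the remaining old levels, $P_k-P_{k-1}$ vanishes to order $d$.

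*Step 3: the limit.* Let $b=\lim b_k$. Then
$$|b-b_{k-1}|\le5\varepsilon_k\le\min(\omega_k,\tau_k/8).$$
For $\alpha\ge b_0-\delta_0$ we have
$$H_k=P_k-\sum_{i\le k}(1-\chi_i)(P_i-P_{i-1}).$$
Near each $\alpha\ne b$ the sequence $H_k$ is eventually constant. Its limit $H$, completed by $H(b)=0$, vanishes on $[b,\infty)$ and equals $H_0$ for $\alpha\le b_0-\delta_0/2$. It gives exactly the answers of Step 2.

Put
$$\phi=1+\sum_{k\ge1}\sum_i(c^k_i-c^{k-1}_i)\phi_i .$$
By (10), the $k$-th summand has $C^{M_k}(D)$-norm at most $2^{-k-1}$. Thus $\phi$ is smooth and $\phi\ge1/2$ on $D$. Let $V^\phi$ be the $(d-1)$-fold integral of $v^\phi$. We estimate
$$\xi(\delta)=H(b-\delta)-V^\phi(\delta),\qquad0<\delta\le\bar\delta:=\delta_0+b-b_0 .$$

Given $\delta$, let $k$ be the largest index with $\delta<2\tau_k$, or $k=0$ if there is none. The cutoffs $\chi_i$ with $i>k$ vanish on a common neighbourhood of $b-\delta$. So, locally,
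$$\begin{aligned}\xi(\delta)={}&\big[G_{c^k}(\delta+b_k-b)-G_{c^k}(\delta)\big]-\sum_{i\le k}\big((1-\chi_i)(P_i-P_{i-1})\big)(b-\delta)\\&-\sum_{i>k}\big(G_{c^i}-G_{c^{i-1}}\big)(\delta).\end{aligned}\tag{13}$$
Assign the index $i=k+1$ to the bracket. A term with index $i$ contributes only if $\tau_i\le4\delta$. In that case all arguments of the functions $G$ in it lie in $[\tau_i/8,2\delta_0]$. Its shift and its change of coefficients are at most $\omega_i$. Since $V_j^{(\nu)}(s)=O(s^{-\nu})$, its derivatives of order at most $M=M_i$ are bounded by a constant depending on $M$ times $\omega_i\tau_i^{-M-1}$. By (10), this is at most $2^{-i}(\tau_i/4)^M\le2^{-i}\delta^M$. Summing gives
$$|\xi^{(\nu)}(\delta)|\le2\delta^{M(\delta)}\qquad\text{for }\nu\le M(\delta):=\min\{M_i:\tau_i\le4\delta\}.$$

Here $M(\delta)\ge M_1$, and $M(\delta)\to\infty$ as $\delta\downarrow0$. Thus $\xi$ is *flat* at $0$: each derivative is $O(\delta^K)$ for every $K$. In particular $H\in C^{d-1}(\mathbb R)$. The function
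$$z(\delta)=(-1)^{d-1}H^{(d-1)}(b-\delta)=v^\phi(\delta)+\xi^{(d-1)}(\delta)$$
tends to $0$ at $0$. By (8), it satisfies $z'\ge v_0'/2-2\delta^{M_1}>0$ on $(0,\bar\delta]$.

*Step 4: a function with these integrals.* The map
$$x\mapsto\Big(\int_0^{x_1}\phi(s,x_2,\dots,x_n)\,ds,\ x_2,\dots,x_n\Big)$$
fixes $0$ and has Jacobian $\phi>0$. By the disc theorem [11], it agrees near $0$ with a diffeomorphism $\Psi$ of $\mathbb R^n$ that is the identity outside a small ball in $[g<\delta_0/2]$. The function
$$\tilde v(s)=\mu[g\circ\Psi^{-1}\le s]=\int_{[g\le s]}\det\Psi'\,d\mu$$
is smooth with positive derivative on $(0,\delta_0]$. It equals $v^\phi$ near $0$ and $v_0$ near $\delta_0$. Consequently $h=z^{-1}\circ\tilde v$ is an increasing diffeomorphism of $(0,\delta_0]$ onto $(0,\bar\delta]$, with $h(s)=s+b-b_0$ near $\delta_0$. Near $0$,
$$h(s)-s=(\tilde v-z)(s)\int_0^1(z^{-1})'\big(z(s)+\theta(\tilde v-z)(s)\big)\,d\theta .$$
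The first factor is flat. Since $z$ has a nonzero expansion (3), each derivative of the integral grows at most like a power of $1/s$. Hence $h(s)-s$ is flat.

Define
$$f=b-h\circ g\circ\Psi^{-1}\ \text{ on }[g<\delta_0],\qquad f=f_0\ \text{ elsewhere in }D .$$
This function is smooth, has type $g$, satisfies (H), and has maximum $b$. Its level set measure is $z(b-\alpha)$ for $b_0-\delta_0<\alpha<b$, and is that of $f_0$ at lower levels. Thus $m=(-1)^{d-1}H^{(d-1)}$ everywhere, and integration gives $I_{d-1}=H$. On $f$, the method therefore runs as in Step 2. By (12), $|a_k-\alpha^*|\ge e^{-T_{k+1}}$ for all $k$, and $T_{k+1}^{1/k}\to\rho$. ∎

### 5.2 Lipschitzian functions

In accordance with [7, Definition 6], a unique interior maximizer $x^*$ is **strict of order $p$** if $\alpha^*-f(x)$ lies between two positive multiples of $|x-x^*|^p$ near $x^*$.

**Theorem 8.** *Let $p\ge1$ be real. There are $c>0$ and $\kappa\in(0,1)$ such that for every integral method some function $f$, satisfying (H) and having a strict maximizer of order $p$, gives $|a_k-\alpha^*|\ge c\kappa^k$ for all $k$.*

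**Proof.** Take $g=|x|^p$ and $\delta_0<1/2$ with $[g\le2\delta_0]\subset\operatorname{int}D$. Then $V_0$ is a multiple of $\delta^\gamma$, where $\gamma=n/p+d-1$. Repeat Step 2 with
$$\varepsilon_k=\delta_0\kappa^{k+1},\qquad\tau_k=\varepsilon_{k-1}/2,\qquad\kappa\le1/80 .$$
Conditions (11) hold. By (12), no old level is within $\tau_k$ of $b_{k-1}$. Hence $l=0$ and $G_{c^k}=V_0$ throughout, and $\phi=1$.

In (13) the last sum vanishes. In the first sum only $i=k$ can contribute, and only if $\tau_k/4\le\delta<2\tau_k$. The shifts in this term and in the bracket are $O(\kappa\delta)$. Therefore $|\xi^{(\nu)}(\delta)|\le C\kappa\delta^{\gamma-\nu}$ for $\nu\le d$, with $C$ independent of $\kappa$ and of the method.

For small $\kappa$ we obtain $v_0'/2\le z'\le2v_0'$. For $h=z^{-1}\circ v_0$, both $h(s)/s$ and $h'(s)$ then lie between positive constants. Define $f$ as in Step 4, with $\Psi$ the identity. It has the required properties, and $|a_k-\alpha^*|\ge\varepsilon_{k+1}$. ∎

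Bisection shows that Theorem 8 is sharp up to the values of the constants.

## 6 Strict maximizers of order $p$ and the cost of PDM

**Theorem 9.** *Let $\mathcal S$ consist of all finite scales of monomials $\delta^\lambda|\log\delta|^j$, with rational $\lambda>0$ and integer $j\geq 0$.*

1. *Algorithm 2 has order greater than $1$ on every function of analytic type.*
2. *For every even $p$, it has order at least $\rho_{d,p}$ on every $f\in C^\infty(D)$ with a strict maximizer of order $p$. No integral method has a larger order on all these functions.*

**Proof.** 1. By Proposition 2.3, $m(\alpha^*-\delta)$ has a nonzero expansion (3). List all monomials of (3), starting with the leading one. The weights of this scale have infinite sum, so Theorem 5 applies with some $\sigma>1$.

2. Let $g$ be any smooth function comparable to $|x|^p$ near $0$. Write $g(r\omega)=r^pA(r,\omega)$ for $|\omega|=1$ and small real $r$. Then $A$ is smooth and positive, and $A(-r,-\omega)=A(r,\omega)$. The equation $rA^{1/p}=y$ has a smooth solution $r=R(y,\omega)$, with $R(-y,-\omega)=-R(y,\omega)$. For small $y>0$,
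$$v^\phi(y^p)=\int_{|\omega|=1}\int_0^{R(y,\omega)}\phi(r\omega)\,r^{n-1}\,dr\,d\omega .$$
The right side is $y^n$ times a smooth even function of $y$. Thus $v^\phi$ has an expansion in the powers $\delta^{(n+2i)/p}$, $i\ge0$. Each of these powers is leading for $\phi=|x|^{2i}$. For these exponents, (1) reads
$$\frac2p\cdot\frac{(d-1)\rho+1}{(\rho-1)^2}=1,$$
and its root is (2). Taking $g=\alpha^*-f(x^*+\cdot)$ and $\phi=1$, we obtain the attained order from Theorem 5. Theorem 6 with $g=|x|^p$ gives optimality. ∎

The table shows the optimal order for several values of $p$.

| $p$ | 2 | 4 | 6 | 12 | 20 |
|---|---|---|---|---|---|
| $d=2$ | 3 | 2.281 | 2 | 1.667 | 1.5 |
| $d=3$ | 4 | 2.823 | 2.387 | 1.893 | 1.657 |

**Example 1.** Let $g=x_1^p+x_2^2+\dots+x_n^2$ with even $p$. Expand $\phi$ by Taylor's formula and rescale the variables. Monomials with an odd exponent integrate to zero, so $\lambda_i=(n-1)/2+(2i+1)/p$. Again $\rho_d(g)=\rho_{d,p}$.

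The quartic polynomial
$$\sum_{i=2}^n(x_i-x_{i-1}^2)^2+x_n^4$$
takes this form, with $p=2^{n+1}$, after a change of variables. Indeed, in the coordinates $x_1$ and $y_i=x_i-x_{i-1}^2$ it equals $|y|^2+(x_1^{p/4}+O(|y|))^4$. Its minimum over $y$ is $x_1^p(1+o(1))$, and the Morse lemma with a parameter applies. For $d=2$, the optimal order on the smooth functions of this type is therefore only $1+(1+o(1))2^{(1-n)/2}$ as $n\to\infty$.

Given an integral method, let $N_j(f)$ be the number of evaluations it needs to be as accurate as the $j$-th iterate of **PDM**.

**Corollary 10.** *For every integral method, each of the following holds for some $f$ satisfying (H).*

1. *$N_j(f)\ge c(1+1/n)^j$ for some $c>0$ and all large $j$.*
2. *$f$ is smooth with a strict maximizer of a prescribed even order $p$, and*
$$\liminf_j N_j(f)/j\ge\log(1+p/n)/\log\rho_{d,p}.$$
3. *$f$ has the type of the quartic in Example 1, and*
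$$\liminf_jN_j(f)/j\ge\log(1+1/n)/\log\rho_{d,2^{n+1}}.$$
*For $d=2$ this bound is asymptotic to $2^{(n-1)/2}/n$.*

**Proof.** By [7, Theorem 14, Lemma 15, Remark 6], the $j$-th iterate of **PDM** has error at most $\exp(-cs^j)$ for large $j$. Here $s=1+1/n$ in general, and $s=1+p/n$ in case 2. Apply Theorem 8 in case 1 and Theorem 6 in cases 2 and 3. ∎

## 7 Conclusions

For deterministic methods that use only level set integrals, equation (1) gives the exact limit of acceleration on the smooth functions of each analytic type. The limit always exceeds $1$, and it is attained with verified enclosures of the maximum. At a strict maximizer of order $p$ it does not depend on the dimension. It decreases to $1$ as $p$ grows, although the order $1+p/n$ per iteration of **PDM** increases.

Under (H) alone, the superlinear convergence of **PDM** depends on its exact inversion of the level set measure. Once the evaluations behind that inversion are counted, the worst case is linear, as for bisection.

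## References

[1] V.I. Arnold, S.M. Gusein-Zade and A.N. Varchenko, Singularities of Differentiable Maps, Vol. II, Birkhäuser, Boston 1988.

[2] R. Brent, S. Winograd and P. Wolfe, *Optimal iterative processes for root-finding*, Numerische Mathematik **20** (1973), 327–341.

[3] C. Brezinski, *A general extrapolation algorithm*, Numerische Mathematik **35** (1980), 175–187.

[4] S.H. Chew and Q. Zheng, Integral Global Optimization, Springer, Berlin 1988.

[5] M.J. Colbrook, *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660 (2026).

[6] J. Hichert, A. Hoffmann and H.X. Phú, *Convergence speed of an integral method for computing the essential supremum*, in: Developments in Global Optimization, pp. 153–170, Kluwer, Dordrecht 1997.

[7] J. Hichert, A. Hoffmann, H.X. Phú and R. Reinhardt, *A primal-dual integral method in global optimization*, Discussiones Mathematicae, Differential Inclusions, Control and Optimization **20** (2000), 257–278.

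[8] P. Jeanquartier, *Développement asymptotique de la distribution de Dirac attachée à une fonction analytique*, C. R. Acad. Sci. Paris Sér. A **271** (1970), 1159–1161.

[9] M. Karapetyants, V. Kolmogorov and J. Zapata, *A superlinear arclength endgame for corank-one singular polynomial systems*, arXiv:2607.06329 (2026).

[10] S. Karlin and W.J. Studden, Tchebycheff Systems: With Applications in Analysis and Statistics, Interscience, New York 1966.

[11] R.S. Palais, *Extending diffeomorphisms*, Proceedings of the American Mathematical Society **11** (1960), 274–277.

[12] H.X. Phú and A. Hoffmann, *Essential supremum and supremum of summable functions*, Numerical Functional Analysis and Optimization **17** (1996), 167–180.

[13] K. Sikorski and G.M. Trojan, *Asymptotic near optimality of the bisection method*, Numerische Mathematik **57** (1990), 421–433.
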